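# A Sharp Converse for Pattern Recognition Procedures with Density Estimates

Claude

*Autonomous unpublished manuscript*

*Abstract—* **Let the densities of two equiprobable classes range over a common family that has an integrable envelope of mass $B$. The minimax excess risk $r_m$ with $m$ observations per class and the minimax $L_1$ error $D_n$ of density estimation are shown to satisfy $D_{Km}\le 22B^{1/(K+1)}r_m^{K/(K+1)}$ for all $K$ and $m$. No smoothness, convexity, or entropy condition is needed, and the inequality is tight up to an absolute constant. Hence, for such a family, recognition at rate $n^{-\alpha}$ implies density estimation at rate $(\log n/n)^{\alpha}$. For $\alpha\le 1/2$, the logarithm cannot be removed even for uniformly bounded densities on $[0,1]$. Without an envelope, recognition can be exponentially accurate while uniformly consistent density estimation is impossible.**

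## I. Introduction

A classical way to build a pattern recognition procedure is to estimate each class density separately and to insert the estimates into the Bayes rule. Van Ryzin [2] and Wolverton and Wagner [3] controlled the risk of such plug-in procedures through integrated errors of the estimates. Glick [4] and Greblicki [1] obtained asymptotic optimality from pointwise consistency. These results lead from estimation to recognition. They leave open whether estimating the densities is wasteful, as Vapnik's advice against solving a more general intermediate problem suggests [5]; see also [6, Ch. 6].

Answers are known for particular models. Marron [7] showed that, for smooth densities, the excess risk averaged over the prior probabilities has the optimal rate of density estimation in integrated squared error. Yang [8] showed that classification and estimation of the posterior probability have the same minimax rate under a sufficient condition met by Besov, Lipschitz, and bounded variation classes. Langford and Zadrozny [9] recovered posterior probabilities from classifiers trained at all thresholds, and Gerber *et al.* [10] obtained estimates of smooth densities and Gaussian mixtures from linear discriminants.

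This paper proves a converse for every family of densities with an integrable envelope, and for families with suitable approximate envelopes. Both class densities are assumed to range freely over the family. The converse holds density by density, so it applies to adaptive procedures as well as to minimax ones. It implies that plug-in procedures match the regular rates attainable by any procedure, up to a logarithmic factor in the sample size and a term of order $n^{-1/2}$. Examples show that the converse is sharp. To my knowledge, no converse of this generality was known.

## II. Learning Procedures

There are $M\ge2$ classes, with prior probabilities $p_i$ and densities $f_i$ with respect to a σ-finite measure $\mu$ on $R^k$. (Any measurable space would do.) All the $f_i$ belong to a known family $\mathcal F$. Under the 0–1 loss, the risk of a decision function $\psi$ exceeds the minimal risk $R_0$ by

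$$R(\psi)-R_0=\int\Big[\max_i p_if_i(x)-p_{\psi(x)}f_{\psi(x)}(x)\Big]d\mu(x).\tag{1}$$

We write $\|\cdot\|$ for the $L_1(\mu)$ norm, and logarithms are natural. A density estimate is a nonnegative, jointly measurable function of $x$ and the observations. As in [1], it need not integrate to one. Normalizing it at most doubles its $L_1$ error. Put

$$D_n=\inf_{f_n}\sup_{f\in\mathcal F}E_f\|f_n-f\|,$$

where $f_n$ uses $n$ independent observations from $f$.

A learning sequence consists of $n$ independent labeled observations, $N_i$ of them from class $i$. Let $p_{in}=N_i/n$, and let $f_{in}$ be an estimate computed from class $i$ alone. The *plug-in procedure* $\psi_n$ chooses a class maximizing $p_{in}f_{in}(x)$. From (1) we get the standard bound

$$R(\psi_n)-R_0\le\sum_i\|p_{in}f_{in}-p_if_i\|\le\sum_i|p_{in}-p_i|+\sum_ip_{in}\|f_{in}-f_i\|.\tag{2}$$

The expectation of $\sum_i|p_{in}-p_i|$ is at most $\sqrt{M/n}$. Let $R_n^*$ be the minimax value of $ER(\psi)-R_0$, with the infimum over all procedures and the supremum over all prior probabilities and all $f_1,\dots,f_M\in\mathcal F$.

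The converse uses only an easier problem, which we call *balanced*. There are two classes with prior probabilities $1/2$ and densities $f,g\in\mathcal F$, and $m$ observations are given from each. Rules may be randomized. Let $r_m$ be the minimax expected excess risk in this problem. A learning sequence of length $m$ can be simulated from these data, so $r_m\le R_m^*$.

A function $\rho:\mathcal F\to[0,\infty)$ is *attainable with $m$ observations* if some rule $\psi$ for the balanced problem satisfies

$$ER(\psi)-R_0\le\tfrac12\big[\rho(f)+\rho(g)\big]\quad\text{for all }f,g\in\mathcal F.\tag{3}$$

Every constant $r>r_m$ is attainable. By (2) with known prior probabilities, so is the error $f\mapsto E_f\|f_m-f\|$ of any estimate for which it is finite. In particular, $r_m\le D_m$.

A *bracket* is a pair of finite, jointly measurable functions $0\le l\le u$ of $x$ and of $n_0\ge0$ observations. Its width and defect at $f$ are

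$$b(f)=E_f\|u-l\|,\qquad \tau(f)=E_f\int\big[(f-u)^++(l-f)^+\big]d\mu .$$

If $n_0=0$, $l=0$, and $B=\|u\|<\infty$, we call $u$ an *envelope* of mass $B$ and defect $\sup_f\tau(f)$. It is *exact* if the defect is zero. Uniformly bounded densities on a set of finite measure have an exact envelope. So does every family on a finite alphabet.

## III. Density Estimates Derived from Procedures

The first theorem reverses the passage from estimates to attainable functions.

*Theorem 1:* Let $\mathcal F$ be any family of densities, let $\rho$ be attainable with $m$ observations, and let $(l,u)$ be a bracket using $n_0$ observations. For every integer $K\ge1$ and every $\lambda>0$, there is an estimate using $n=n_0+Km$ observations such that

$$E_f\|f_n-f\|\le 11\lambda\,\rho(f)+\lambda^{-K}b(f)+\tau(f)\quad\text{for all }f\in\mathcal F.\tag{4}$$

With an exact envelope and $\lambda=2$, the right side is $22\rho(f)+2^{-K}B$. Thus the size of the envelope affects the required number of observations only through $\log B$.

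*Corollary 1:* If $\mathcal F$ has an exact envelope of mass $B$, then for all $K,m\ge1$,

$$D_{Km}\le 22\,B^{1/(K+1)}\,r_m^{K/(K+1)}.\tag{5}$$

In particular, for any $\alpha>0$, $r_n=O(n^{-\alpha})$ implies $D_n=O((\log n/n)^\alpha)$.

*Corollary 2:* Let $\mu$ be a probability measure, and suppose that $\Delta_n^2=\inf_{f_n}\sup_{f\in\mathcal F}E_f\int(f_n-f)^2d\mu$ is finite. Then

$$D_{2n}\le 6\,(\Delta_n^2\,r_n)^{1/3}.$$

In particular, if $\Delta_n=O(n^{-\alpha})$ and $D_n\ge cn^{-\alpha}$ with $c>0$, then $r_n$ is exactly of order $n^{-\alpha}$.

*Proof of Theorem 1:* We discard those $f$ for which the right side of (4) is infinite. The proof has four parts.

*A. A martingale inequality:* Let $w_0,\dots,w_K$ be a $[0,1]$-valued martingale for a filtration $(\mathcal G_j)$, with $w_0$ constant. Given $\mathcal G_{j-1}$, let $w_j'$ be a conditionally independent copy of $w_j$. We claim that

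$$w_0^{1+1/K}\le\frac{e}{2K}\sum_{j=1}^KE\min(w_j,w_j').\tag{6}$$

Let $Y,Y'$ be independent and identically distributed in $[0,1]$, with mean $a>0$. Let $\varphi$ be the nonincreasing rearrangement of $Y$ on $(0,1)$. The maximum of two independent uniform variables has density $2s$, so

$$E\min(Y,Y')=2\int_0^1s\varphi(s)\,ds.$$

Fix $\gamma>0$. Apply the inequality $y\log(y/c)\ge y-c$ with $y=\varphi(s)$ and $c=a\gamma e^{-\gamma s}$, and integrate over $(0,1)$. The integral of the right side is $ae^{-\gamma}\geq0$. Therefore

$$E[Y\log Y]-a\log a\ge a\log\gamma-\frac\gamma2E\min(Y,Y').$$

This also holds for $a=0$, with $0\log0=0$.

Apply it to $w_j$ given $\mathcal G_{j-1}$, take expectations, and sum over $j$. The left side telescopes, and $w_K\log w_K\le0$. Hence

$$-w_0\log w_0\ge Kw_0\log\gamma-\frac\gamma2\sum_{j=1}^KE\min(w_j,w_j').$$

If $w_0>0$, the choice $\gamma=e\,w_0^{-1/K}$ gives (6). If $w_0=0$, there is nothing to prove.

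*B. A consequence of attainability:* Let $\pi$ be a finitely supported distribution on $\mathcal F$. Draw $F$ and $F'$ independently from $\pi$, and draw samples $S$ and $S'$ of size $m$ from them. For $t>0$, put

$$q=P\{F(x)>t\mid S\},\qquad z=\min(q,1-q),$$

and define $q',z'$ in the same way from $F',S'$. We claim that

$$\int\!\!\int_0^\infty E\min(z,z')\,dt\,d\mu(x)\le8\int\rho\,d\pi.\tag{7}$$

Run the rule in (3) on $S,S'$. The integrand of (1) is $\frac12(F'(x)-F(x))^+$ if the rule chooses the first class, and $\frac12(F(x)-F'(x))^+$ otherwise. Given $S,S'$, the densities $F,F'$ are independent, so

$$E\big[(F(x)-F'(x))^+\mid S,S'\big]=\int_0^\infty q(1-q')\,dt,$$

and symmetrically for the other term. Whatever the rule decides, the conditional expectation of the integrand is therefore at least $\frac12\int_0^\infty h\,dt$, where

$$h=\min\{q(1-q'),\,q'(1-q)\}.$$

Averaging (3) over $F,F'$ gives

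$$\int\!\!\int_0^\infty Eh\,dt\,d\mu\le2\int\rho\,d\pi.\tag{8}$$

If $q,q'$ are both at most $1/2$, or both exceed $1/2$, then $h\ge\frac12\min(z,z')$. Let $P_1(s)=P\{z>s,\ q\le1/2\}$ and $P_2(s)=P\{z>s,\ q>1/2\}$. Since $q,q'$ are independent and identically distributed,

$$Eh\ge\frac12\int_0^\infty(P_1^2+P_2^2)\,ds\ge\frac14\int_0^\infty(P_1+P_2)^2ds=\frac14E\min(z,z').$$

Together with (8), this proves (7).

*C. An estimate for a random density:* Draw $F$ from a finitely supported $\pi$, and then draw $n$ observations from $F$. Split them into a block $S_0$ of size $n_0$, used for the bracket, and blocks $S_1,\dots,S_K$ of size $m$. Let $\mathcal G_j$ be generated by $S_0,\dots,S_j$. For every $(x,t)$, define

$$q_j=P\{F(x)>t\mid\mathcal G_j\},\qquad z_j=\min(q_j,1-q_j),\qquad w_j=E[z_K\mid\mathcal G_j].$$

Both $(q_j)$ and $(w_j)$ are martingales. The function $\min(q,1-q)$ is concave, so $w_j\le z_j$.

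Let $z_j',w_j'$ be obtained by replacing $S_j$ with a copy that is conditionally independent of it given $\mathcal G_{j-1}$. Then also $w_j'\le z_j'$.

The posterior distribution of $F$ given $\mathcal G_{j-1}$ is again finitely supported on $\mathcal F$. Apply (7) to it and take expectations. For $j=1,\dots,K$, this gives

$$\int\!\!\int_0^\infty E\min(w_j,w_j')\,dt\,d\mu\le\int\!\!\int_0^\infty E\min(z_j,z_j')\,dt\,d\mu\le8E\rho(F).$$

Now apply (6) conditionally on $S_0$ at each $(x,t)$, and integrate. Since $4e<11$,

$$\int\!\!\int_0^\infty Ew_0^{1+1/K}\,dt\,d\mu\le11E\rho(F).\tag{9}$$

Define

$$f_\pi(x)=l(x)+\int_{l(x)}^{u(x)}1\{q_K>1/2\}\,dt,\qquad \bar F(x)=l(x)+\int_{l(x)}^{u(x)}1\{F(x)>t\}\,dt.$$

Thus $f_\pi$ is a posterior median and $\bar F$ is the true density, both clipped to the bracket. In particular, $E\|F-\bar F\|=E\tau(F)$.

Given $\mathcal G_K$, the two indicators differ with probability $z_K$. As $l$ and $u$ depend only on $S_0$,

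$$E\|f_\pi-\bar F\|\le E\int\!\!\int_{l(x)}^{u(x)}z_K\,dt\,d\mu=E\int\!\!\int_{l(x)}^{u(x)}w_0\,dt\,d\mu.$$

Every $w\ge0$ satisfies $w\le\lambda w^{1+1/K}+\lambda^{-K}$, as is seen by comparing $w$ with $\lambda^{-K}$. Using (9), we obtain

$$E\|f_\pi-F\|\le E\big[11\lambda\rho(F)+\lambda^{-K}b(F)+\tau(F)\big].\tag{10}$$

*D. One estimate for all densities:* We use the following form of Fan's minimax theorem [11]. Let $V$ be a compact convex subset of a Hausdorff locally convex space, and let $\Pi$ be a convex set. If a real function $\Phi(v,\pi)$ is convex and lower semicontinuous in $v$ and affine in $\pi$, then $\min_V\sup_\Pi\Phi=\sup_\Pi\min_V\Phi$.

Let $\nu$ be a probability measure equivalent to $\mu^{n+1}$, and let $V=\{v\in L_2(\nu):0\le v\le1\}$. This set is convex and weakly compact. Each $v\in V$, viewed as a function of $x$ and the $n$ observations, defines the estimate $l+v(u-l)$.

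For fixed $f$, the expected $L_1$ error of this estimate is convex in $v$. It is norm continuous on $V$ by dominated convergence, since $E_f\|u\|\le1+\tau(f)+b(f)<\infty$. It is therefore weakly lower semicontinuous.

Let $\Pi$ be the set of finitely supported distributions on $\mathcal F$. Let $\Phi(v,\pi)$ be the $\pi$-average of this error minus the right side of (4). Since $l\le f_\pi\le u$, inequality (10) gives $\min_V\Phi(v,\pi)\le0$ for every $\pi$. Hence a single $v$ satisfies $\Phi(v,\pi)\le0$ for all $\pi$. Taking point masses for $\pi$ yields (4). ■

*Proof of Corollary 1:* Take a constant $\rho=r>r_m$ and $\lambda=(B/(11r))^{1/(K+1)}$ in (4), and let $r\downarrow r_m$. This gives (5). For the rate, take $K=\lceil\log(n+1)\rceil$ and $m=\lfloor n/K\rfloor$, and note that $m^{\alpha/(K+1)}\le e^\alpha$. ■

*Proof of Corollary 2:* Take $\Delta>\Delta_n$ and $r>r_n$. Let $\hat f$ use $n$ observations and have mean integrated squared error at most $\Delta^2$ on $\mathcal F$. For $s>0$, the bracket $l=(\hat f-s)^+$, $u=\hat f+s$ has width at most $2s$. Its defect is at most $\Delta^2/(4s)$, because $(y-s)^+\le y^2/(4s)$.

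Theorem 1 with $K=1$ gives

$$D_{2n}\le11\lambda r+\frac{2s}\lambda+\frac{\Delta^2}{4s}.$$

Choose $s$ and $\lambda$ so that each term equals $(11\Delta^2r/2)^{1/3}$, and let $\Delta\downarrow\Delta_n$, $r\downarrow r_n$. The last assertion also uses $r_n\le D_n\le\Delta_n$. ■

## IV. Optimality of Procedures with Density Estimates

We return to $M$ classes with unknown prior probabilities. Call $\mathcal F$ *polynomially tight* if there are $A\ge1$ and $\kappa\ge0$ such that, for every $\tau\in(0,1]$, it has an envelope of mass at most $A\tau^{-\kappa}$ and defect at most $\tau$.

For Lebesgue measure, this holds whenever $\int f^pdx$ and $\int|x|^sf\,dx$ are bounded on $\mathcal F$ for some $p>1$ and $s>0$. Indeed, the envelope $H\,1\{|x|\le T\}$ has defect $O(H^{1-p}+T^{-s})$.

*Theorem 2:* Let $\mathcal F$ be polynomially tight. For each $f\in\mathcal F$, let $\varepsilon_f$ be a nonnegative, nonincreasing function on $(0,\infty)$ such that $t\varepsilon_f(t)$ is nondecreasing. Suppose that $f\mapsto\varepsilon_f(m)$ is attainable with $m$ observations for every $m\ge1$. Put $n'=n/\log(n+1)$ and $C=66Ae^{\kappa+1}$. Then there is a sequence of estimates with

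$$E_f\|f_n-f\|\le C\varepsilon_f(n')+2/n\quad\text{for all }f\in\mathcal F,\ n\ge1.\tag{11}$$

For all $M$, all prior probabilities, and all $f_1,\dots,f_M\in\mathcal F$, its plug-in procedure satisfies

$$ER(\psi_n)-R_0\le C\sum_{i=1}^M\varepsilon_{f_i}(n')+\frac{2M}n+\sqrt{\frac Mn}.\tag{12}$$

*Remark 1:* Suppose that $\mathcal F$ is polynomially tight and that any procedure whatever has worst-case excess risk $O(n^{-\alpha})$, with $0<\alpha\le1/2$. Then a plug-in procedure has worst-case excess risk $O((\log n/n)^\alpha)$. Under the rate assumptions of Corollary 2 with $\alpha\le1/2$, inequality (2) shows that a plug-in procedure attains the minimax rate with no logarithm.

*Remark 2:* The function $\varepsilon_f$ may depend on $f$ arbitrarily. Thus, if a procedure adapts to unknown smoothness or structure in the sense of (3), a single density estimate adapts in the same way.

*Proof of Theorem 2:* Take an envelope of defect at most $1/n$ and mass at most $An^\kappa$. Let

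$$K=\lceil\log(n+1)\rceil,\qquad m=\lfloor n/K\rfloor,\qquad\lambda=Ae^{\kappa+1}.$$

Then $\lambda^{-K}An^\kappa\le1/n$. Moreover, $K\le n$ and $K\le3\log(n+1)$, so $m\ge n'/6$ and $\varepsilon_f(m)\le6\varepsilon_f(n')$. Theorem 1 now gives (11).

For $1\le N\le n$, the two monotonicity assumptions give

$$\frac Nn\,\varepsilon_f\Big(\frac N{\log(N+1)}\Big)\le\frac Nn\,\varepsilon_f\Big(\frac N{\log(n+1)}\Big)\le\varepsilon_f(n').$$

Conditioning on the labels and using (11), we get $E\,p_{in}\|f_{in}-f_i\|\le C\varepsilon_{f_i}(n')+2/n$. Substitution in (2) proves (12). ■

The next theorem determines when asymptotic optimality can hold uniformly.

*Theorem 3:* Suppose that $\mathcal F$ has envelopes of arbitrarily small defect. Then the following are equivalent:

1. $r_n\to0$;
2. $R_n^*\to0$;
3. $D_n\to0$;
4. $\mathcal F$ is totally bounded in $L_1(\mu)$.

When they hold, a plug-in procedure is asymptotically optimal uniformly over $\mathcal F$ and the prior probabilities.

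*Proof of Theorem 3:* Theorem 1 with $K=1$ gives $D_n\le11\lambda r_n+B/\lambda+\tau$ for any envelope of mass $B$ and defect $\tau$. Letting $n\to\infty$, $\lambda\to\infty$, and $\tau\to0$ in this order shows that 1) implies 3).

If estimates have worst-case errors $d_N\to0$, then by (2) their plug-in procedure has expected excess risk at most

$$\sqrt{M/n}+M\max_{1\le N\le n}Nd_N/n\to0.$$

Thus 3) implies 2), and 2) implies 1) because $r_n\le R_n^*$.

That 4) implies 3) is a theorem of Yatracos [12]: every $L_1$ totally bounded family admits a uniformly consistent estimate.

Finally, assume 3) and fix $\delta>0$. Choose $n$ and an estimate with worst-case error at most $\delta/4$. The event $G_f=\{\|f_n-f\|<\delta\}$ has probability at least $3/4$ under $f$. Take an envelope $u$ of mass $B$ and defect at most $1/(4n)$. The $n$-fold product of $\min(f,u)\,d\mu$ has mass at least $3/4$ and is dominated by the law of the sample. Hence $G_f$ has measure at least $1/2$ under the $n$-fold product of $u\,d\mu$. For densities at mutual distances at least $2\delta$, the events $G_f$ are disjoint, so there are at most $2B^n$ such densities. This proves 4). ■

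## V. Sharpness of the Converse

In this section, $\mu$ is Lebesgue measure on the line.

*Theorem 4:*

(a) For all $K,m\ge1$, there is a family with an exact envelope of mass $B=2^{Km+1}$ such that $r_m\le2^{-m-1}$ and

$$D_{Km}\ge\tfrac12\ge\tfrac12B^{1/(K+1)}r_m^{K/(K+1)}.$$

(b) There is a family of densities bounded by 1 such that $r_m\le2^{-m-1}$ for all $m$, while $D_n=1$ for all $n$.

(c) For every $\alpha\in(0,1/2]$, there is a family of densities on $[0,1]$, bounded by 3, such that $R_n^*=O(n^{-\alpha})$ for every $M$, while $D_n\ge c(\log n/n)^\alpha$ for some $c>0$ and all large $n$.

*Remark 3:* By (a), inequality (5) is tight within a factor of 44 for every $K$ and $m$. In (b), no estimate does better in the worst case than the estimate that is identically zero. Thus the envelope assumption cannot be dropped from Theorem 3.

*Remark 4:* The construction uses the symmetric matrix identity behind Blom's key distribution scheme [13]. The idea of comparing two long objects through short overlapping pieces also appears in Ambainis's protocol for equality [14].

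*Proof of Theorem 4:* We first describe a building block.

*A. Cells:* A cell of order $d$, height $H$, and mass $\beta$ is an interval of length $\beta2^d/H$. It is divided into $4^d$ equal subintervals, labeled by the pairs $(a,y)$ of vectors in $\mathbb F_2^d$. A symmetric $d\times d$ matrix $Q$ over $\mathbb F_2$ defines a function on the cell, equal to $H$ where $y=Qa$ and to zero elsewhere. Its integral is $\beta$. The densities below have this form on each cell that they charge.

Two points of a cell, labeled $(a,y)$ and $(a',y')$, *agree* if $a'\cdot y=a\cdot y'$. An observation falling in the cell has $a'$ uniform and $y'=Qa'$. By the symmetry of $Q$, it agrees with a point $x$ labeled $(a,y)$ exactly when $a'\cdot(y-Qa)=0$. This gives the first property of cells.

(P1) An observation falling in the cell agrees with $x$ surely if the density at $x$ is $H$, and with probability $1/2$ if the density at $x$ is zero.

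The second property concerns estimation.

(P2) Let $Q$ be uniformly distributed and independent of the density outside the cell. Given a sample with $N$ points in the cell, every estimate has conditional expected $L_1$ error on the cell at least $\beta(1-2^{N-d})$.

To prove (P2), let the points have labels $(a_j,y_j)$, and let $W$ be the span of the $a_j$. The posterior of $Q$ is uniform on the symmetric matrices satisfying $Qa_j=y_j$ for all $j$. If $a\notin W$, there is a vector $\eta$ orthogonal to $W$ with $\eta\cdot a=1$. Adding $\eta\eta^{T}$ to $Q$ preserves the posterior and adds $\eta\ne0$ to $Qa$. Therefore the posterior probability $q(a,y)$ of $\{Qa=y\}$ is at most $1/2$ for every $y$.

At a point labeled $(a,y)$ with $a\notin W$, the conditional expected absolute error is consequently at least $H\min(q,1-q)=Hq(a,y)$. The numbers $q(a,y)$ sum to one over $y$, and each subinterval has length $\beta2^{-d}/H$. Summing over the at least $2^d-2^N$ vectors $a\notin W$ proves (P2).

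*B. Proof of (a) and (b):* For (a), take one cell with $d=Km+1$ and $H=\beta=1$, and let $Q$ range over all symmetric matrices. The indicator of the cell is an exact envelope of mass $2^d$.

Choose the first class at $x$ if $x$ lies in the same cell as the observations of that class and agrees with all of them. Otherwise choose the second class. By (P1), excess loss arises only where $f(x)=0$ and $g(x)=1$, and there with probability at most $2^{-m}$. Thus $r_m\le2^{-m-1}$, and so $B\,r_m^K\le1$. By (P2), $D_{Km}\ge1/2$.

For (b), take disjoint cells of orders $d=1,2,\dots$, with $H=\beta=1$. Let $\mathcal F$ consist of all the densities defined by one cell and one matrix. The same rule gives $r_m\le2^{-m-1}$. By (P2), $D_n\ge1-2^{n-d}$ for every $d$, and the zero estimate gives $D_n\le1$.

*C. Proof of (c):* For $d\ge1$, put

$$L_d=\lceil4^{d(1/\alpha-1)}\rceil,\qquad\beta_d=3\cdot4^{-d}/L_d,$$

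so that $\frac32\,4^{-d/\alpha}\le\beta_d\le3\cdot4^{-d/\alpha}$. Take $L_d$ cells of order $d$, height 3, and mass $\beta_d$. Together they have length $2^{-d}$ and mass $3\cdot4^{-d}$. The cells of all orders therefore fill $[0,1]$ and have total mass one. Let $\mathcal F$ consist of the densities obtained by choosing an arbitrary symmetric matrix in each cell.

To bound $D_n$, make the matrices in the cells of order $d$ independent and uniform, and fix the others. If $n\beta_d\le d/2$, Markov's inequality shows that each such cell receives fewer than $d$ observations with probability at least $1/2$. By (P2),

$$D_n\ge L_d\beta_d/4=\tfrac34\,4^{-d}.$$

Let $d$ be the least integer with $4^{d/\alpha}\ge12n/(\alpha\log n)$. For large $n$, we have $d\ge\frac\alpha2\log n$, and hence $n\beta_d\le\frac\alpha4\log n\le d/2$. By the minimality of $d$, this gives $D_n\ge c(\log n/n)^\alpha$.

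To bound $R_n^*$, put $f_{in}(x)=3$ if $x$ agrees with every observation of class $i$ in its cell, and $f_{in}(x)=0$ otherwise. By (P1), $f_{in}\ge f_i$ almost surely, and for $x$ in a cell of order $d$,

$$E[f_{in}(x)-f_i(x)]\le3(1-p_i\beta_d/2)^n\le3\exp\big(-\tfrac34np_i4^{-d/\alpha}\big).$$

Use the plug-in procedure. Suppose that it chooses $j$ at $x$, while $i\ne j$ is optimal. Then

$$p_if_i\le p_{in}f_{in}+3|p_{in}-p_i|\le p_jf_{jn}+3|p_{jn}-p_j|+3|p_{in}-p_i|.$$

The integrand of (1) is therefore at most $3\sum_i|p_{in}-p_i|+\sum_ip_i(f_{in}-f_i)$. It vanishes where all the $f_i$ vanish, and the remaining set meets the cells of order $d$ in measure at most $M4^{-d}$. Hence

$$ER(\psi_n)-R_0\le3\sqrt{M/n}+3M\sum_ip_i\sum_{d\ge1}4^{-d}\exp\big(-\tfrac34np_i4^{-d/\alpha}\big).\tag{13}$$

For every $t>0$,

$$\sum_{d\ge1}4^{-d}\exp(-t4^{-d/\alpha})\le3t^{-\alpha}.$$

Indeed, the terms with $4^{-d}\le t^{-\alpha}$ sum to at most $\frac43t^{-\alpha}$. Each of the others is at most $t^{-1}4^{d(1/\alpha-1)}$, because $e^{-y}\le1/y$. These bounds increase geometrically with ratio at least 4 and do not exceed $t^{-\alpha}$, so they also sum to at most $\frac43t^{-\alpha}$.

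Thus (13) is $O(n^{-1/2}+n^{-\alpha}\sum_ip_i^{1-\alpha})=O(n^{-\alpha})$, uniformly in the prior probabilities and the densities. ■

*Remark 5:* The procedure in (c) is of the kind studied in [1]. Its estimates are strongly pointwise consistent almost everywhere and are not normalized. Its worst-case excess risk is of smaller order than the worst-case $L_1$ error of every density estimate, so no argument based on (2) can yield its rate. Accordingly, (c) shows that the logarithm is needed in (11). It does not show that it is needed in (12).

## VI. Conclusion

For a family with an integrable envelope, the ability to discriminate between all its members implies the ability to estimate each of them. The cost is a logarithmic factor in the number of observations, and in general this cost is unavoidable. Minimax lower bounds for $L_1$ density estimation over such a family therefore transfer to pattern recognition through (5), with no new construction.

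The assumption that both densities range over the same family matters. Models that restrict the pair jointly, through a margin condition or a smooth decision boundary [15], [16], are not covered. The estimate in Theorem 1 comes from a minimax argument, and no claim is made about the cost of computing it. Whether the logarithm can be removed for all convex families, or for all families bounded away from zero and infinity, is not settled here.
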